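# Cumulant-Corrected Lasso: Minimax Estimation of Sparse CATE Slopes with Dense Outcome and Single-Index Propensity Models under Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks whether sparsity of the *Conditional Average Treatment Effect* (CATE) is enough to learn it when no nuisance function is sparse. We consider $p$ Gaussian covariates with unknown well-conditioned covariance and two dense linear outcome models of bounded norm, whose slopes differ in at most $s$ coordinates. The noise is sub-Gaussian with unspecified law. The propensity score is an unknown function of an unknown dense index, subject to one bound on the first two moments of that index in the two arms.

When $p\gtrsim n^2$, neither nuisance function nor the average treatment effect is uniformly consistently estimable. We show that the CATE slopes are estimable nevertheless, provided $s\log p\ll n$. For $p\gtrsim n^2$, their minimax $\ell_2$ rate is
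$$\sqrt{s\log p/n}+n^{-1/4}$$
for a class of links that includes the logit and the probit, and
$$\sqrt{s\log p/n}+n^{-1/6}$$
for general links. One polynomial-time estimator attains both rates without knowing the link, given $s$ and the model bounds. It removes the confounding bias by estimating a single scalar from third and fourth cumulants. For a coefficient whose row of the precision matrix is also sparse, we give uniformly valid confidence intervals. In the first class, with $s\log p=o(\sqrt n)$, they have root-$n$ length unless the covariate is one of at most $O(n)$ that matter most for treatment.

## 1 Introduction

The effect of a treatment is often simpler than the outcome. Thousands of covariates may affect an outcome while only a few modify the effect. Kato and Imaizumi (2023) and Kato (2024) formalize this idea with two high-dimensional linear models whose *difference* is sparse.

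The triple/debiased Lasso of Kato (2024) regresses doubly robust scores on the covariates. Its inference theory needs consistent estimators of the outcome regressions and of the propensity score, with product of errors $o_P(n^{-1/2})$. That work points out that the condition is hard to secure in high dimensions without putting sparsity back on the nuisance functions. The basic question thus remains: *can a sparse difference be learned from observational data when everything else is dense and $p$ is far larger than $n$?*

We answer this question for Gaussian covariates, linear outcome models and a single-index propensity score, under the moment bound in Assumption 2.3. Write the CATE as $\tau+x^\top\beta$. For $p\gtrsim n^2$ and $s\log p\ll n$, the minimax errors are as follows.

| Target | Link of the propensity score | Minimax error |
|---|---|---|
| Average effect $\tau$ | known logit or probit | bounded away from zero |
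| Slopes $\beta$ | logit, probit or any regular link (Section 2.3) | $\sqrt{s\log p/n}+n^{-1/4}$ |
| Slopes $\beta$ | general | $\sqrt{s\log p/n}+n^{-1/6}$ |

Effect heterogeneity can therefore be learned where the average effect cannot. The slopes suffice to rank individuals by their benefit from treatment. With a logit link and $s\log p\ge\sqrt n$, they can be learned at the same rate as in a randomized experiment. To our knowledge, earlier guarantees in such dimensions need an accurately estimable nuisance function or a condition tying together the covariance matrices of the two arms (Section 5).

The explanation has two parts. First, all of the dense confounding enters a suitable moment equation for $\beta$ through one unknown scalar, which multiplies the vector of covariate imbalances. Second, if no $s$ covariates are noticeably imbalanced, this term is harmless to a sparse estimator. If some are, they reveal the scalar through higher cumulants. The exponents $1/4$ and $1/6$ arise where these two situations meet.

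The assumptions have real content. We show that one binary covariate can make consistency impossible, and that a propensity score with two indices can make every polynomial rate impossible.

**Organization.** Section 2 states the model. Section 3 introduces the Cumulant-Corrected Lasso (CCL). Section 4 gives the upper bounds, lower bounds and confidence intervals. Section 5 discusses related work. All proofs are in the Appendix.

## 2 Problem Setting

### 2.1 Potential Outcomes and Observations

Let $Y(1),Y(0)$ be potential outcomes, $D\in\{1,0\}$ the treatment, and $X\in\mathbb R^p$ the covariates, with $p\ge3$. We observe $n$ independent copies of $(Y,D,X)$, where $Y=Y(D)$. Fix a constant $M\ge2$.

**Assumption 2.1 (Design and unconfoundedness).** $X\sim N(0,\Sigma)$, where $\Sigma$ is unknown with eigenvalues in $[1/M,M]$. The pair $(Y(1),Y(0))$ is independent of $D$ given $X$.

The zero mean is a normalization, since our estimator is invariant under translations of $X$.

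### 2.2 CATE

**Assumption 2.2 (Sparse difference).** For $d\in\{1,0\}$,
$$Y(d)=\mu_d+X^\top\theta_d+\varepsilon(d),\qquad \|\theta_d\|_2\le M,\qquad \mathbb E[\varepsilon(d)\mid X]=0,\qquad \|\varepsilon(d)\|_{\psi_2}\le M .$$
The vector $\beta=\theta_1-\theta_0$ has at most $s\ge1$ nonzero entries.

The CATE is $\tau+x^\top\beta$, and $\tau=\mu_1-\mu_0$ is the average treatment effect. The law of the noise may depend on $X$ and $d$.

### 2.3 Propensity Score

Let $\mathbb P(D=1\mid X)=g(\gamma_0+X^\top\gamma)$, where the measurable link $g:\mathbb R\to[0,1]$ and the coefficients are unknown. Put $q=\mathbb P(D=1)$ and $\nu=q(1-q)$. Let $T$ be $X^\top\gamma$ scaled to unit variance, or a standardized coordinate of $X$ if $\gamma=0$. Define
$$b_1=\mathbb E[T\mid D=1]-\mathbb E[T\mid D=0],\qquad b_2=\mathrm{Var}(T\mid D=1)-\mathrm{Var}(T\mid D=0).$$

**Assumption 2.3 (Single index).** $1/M\le q\le1-1/M$, and $b_2=\omega b_1^2$ for some $|\omega|\le M$. We set $\omega=0$ if $b_1=0$.

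After enlarging $M$, the bound on $\omega$ holds for every link with $|\mathrm{Corr}(D,T)|$ bounded away from zero. It also holds for the logit and the probit whenever $|\gamma_0|$ and $\|\gamma\|_2$ are bounded (Appendix E). Pointwise overlap is not required.

Let $\mathcal P$ be the set of distributions satisfying Assumptions 2.1–2.3. Its *regular* subclass $\mathcal P_{\rm reg}$ consists of those with
$$|\omega|\le M\,|2q-1-3\omega|. \tag{1}$$
Proposition 4.4 shows that the logit and the probit always satisfy (1).

**Notation.** Constants $c,C>0$ depend only on $M$ and may change from line to line. Let $\|v\|_{(s)}$ be the $\ell_2$ norm of the $s$ entries of $v$ that are largest in absolute value. Put $N(h)=\|h\|_2+\|h\|_1/\sqrt s$. Separating those $s$ entries from the rest gives
$$|v^\top h|\le\|v\|_{(s)}N(h). \tag{2}$$
For a level $\alpha\in(0,1)$, put
$$\eta=(\alpha n)^{-1/2},\qquad \epsilon=\sqrt{s\log p/(\alpha n)}\ \ge\ \eta .$$
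We write $e_j$ for the $j$-th basis vector, and $\phi,\Phi$ for the standard normal density and distribution function.

## 3 CCL for the CATE Estimation

### 3.1 A Moment Equation with One Unknown Scalar

Define $\Sigma_d=\mathrm{Cov}(X\mid D=d)$ and
$$\delta=\mathbb E[X\mid D=1]-\mathbb E[X\mid D=0],\qquad \Delta=\mathrm{Cov}(X,Y\mid D=1)-\mathrm{Cov}(X,Y\mid D=0).$$
Let $\zeta=\|\delta\|_{(s)}$ be the largest imbalance carried by $s$ covariates.

**Lemma 3.1.** Under $\mathcal P$, we have $\Sigma_d=\Sigma+c_d\delta\delta^\top\succeq cI$ with $|c_d|\le C$, and $\|\delta\|_2\le C$. For each $d\in\{1,0\}$,
$$\Delta=\Sigma_{1-d}\,\beta+t_d\,\delta,\qquad t_d=\omega\,\delta^\top\theta_d. \tag{3}$$

Sample moments estimate $\Delta$, $\delta$ and $\Sigma_d$ entrywise. It is therefore enough to learn *either* $t_0$ or $t_1$. Ignoring this scalar costs an error of order $\zeta$.

### 3.2 Cumulant Equations for the Scalar

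Fix a unit vector $u$. Put $U=u^\top X$ and $m=u^\top\delta$. For $k\in\{3,4\}$, let $\kappa_{k,d}$ be the $k$-th cumulant of $U$ given $D=d$. Let $K_{k,d}$ be the joint cumulant of $k-1$ copies of $U$ and one copy of $Y$, given $D=d$. Define
$$V=\mathrm{Var}(U\mid D=1)-\mathrm{Var}(U\mid D=0),\qquad H=\kappa_{3,1}-\kappa_{3,0},$$
$$J_3=-\nu\{3mV+(1-2q)m^3\},$$
$$J_4=-\nu\{4mH+3V^2+6(1-2q)m^2V+(1-6\nu)m^4\}.$$

**Lemma 3.2.** Under $\mathcal P$, suppose $m>0$ and put $\rho_d=\delta^\top\theta_d/m$. Then:

1. $V=\omega m^2$, $t_d=V\rho_d/m$ and $K_{k,d}=\kappa_{k,d}\rho_d$.
2. $q\kappa_{k,1}+(1-q)\kappa_{k,0}=J_k$. Consequently,
$$qK_{k,1}+(1-q)K_{k,0}=J_k\rho_0+q\kappa_{k,1}(\rho_1-\rho_0).$$
3. Either $\max_d|\kappa_{3,d}|\ge\nu m^3/10$, or both $|H|\le m^3/20$ and $J_4\ge\nu m^4/7$.

Part 1 gives *direct* equations for $\rho_d$. Part 2 gives *pooled* equations, whose coefficients $J_k$ can be estimated more accurately than $\kappa_{k,d}$ when $m$ is small. The pooled equations contain an extra term proportional to $\kappa_{k,1}$. When that term is large, the direct equation for the treated arm is accurate. Part 3 shows that the equations never degenerate together, whatever the link.

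### 3.3 Summary: The CCL Estimator

Split the sample into three folds of equal size. The third fold is used only for inference. The constants $C_1,C_2,C_3$ are chosen large enough, in this order, depending only on $M$.

**Step 1 (direction).** On fold 1, compute the sample versions $\widehat\delta,\widehat\Delta,\widehat\Sigma_d$ and the overall sample covariance $\widehat\Sigma$. Keep the $s$ entries of $\widehat\delta$ that are largest in absolute value, and normalize the result to a unit vector $u$.

**Step 2 (scalar).** On fold 2, compute the sample versions $\widehat q,\widehat m,\widehat V,\widehat\kappa_{k,d},\widehat K_{k,d}$. Obtain $\widehat H$ and $\widehat J_k$ by substitution.

If $\widehat m\le C_1(\epsilon+\sqrt\eta)$, set $\widehat d=0$, $\widehat t=0$ and $\widehat B=|\widehat m|$.

Otherwise, consider the following seven approximate equations $\widehat y\approx\widehat c\,\rho_d$, each with a tolerance $\sigma$.

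| Equation | Arm | $\widehat y$ | $\widehat c$ | $\sigma$ |
|---|---|---|---|---|
| trivial | $0$ | $0$ | $1$ | $1/\widehat m$ |
| direct $(k,d)$, four in all | $d$ | $\widehat K_{k,d}$ | $\widehat\kappa_{k,d}$ | $\eta/\widehat m$ |
| pooled 3 | $0$ | $\widehat q\widehat K_{3,1}+(1-\widehat q)\widehat K_{3,0}$ | $\widehat J_3$ | $\eta+\lvert\widehat\kappa_{3,1}\rvert$ |
| pooled 4 | $0$ | $\widehat q\widehat K_{4,1}+(1-\widehat q)\widehat K_{4,0}$ | $\widehat J_4$ | $\eta+\lvert\widehat\kappa_{4,1}\rvert+\eta\lvert\widehat H\rvert/\widehat m$ |

Select the equation with the smallest $\sigma/|\widehat c|$, and let $\widehat d$ be its arm. Set
$$\widehat t=\frac{\widehat V\,\widehat y}{\widehat m\,\widehat c},\qquad \widehat B=\frac{|\widehat V|\,\sigma}{|\widehat c|}+\frac{\eta}{\widehat m}.$$

**Step 3 (Lasso).** Put $R=\epsilon+\widehat B$ and compute
$$\widehat\beta\in\arg\min_b\Big\{\tfrac12b^\top\widehat\Sigma_{1-\widehat d}\,b-b^\top(\widehat\Delta-\widehat t\,\widehat\delta)+\frac{C_2R}{\sqrt s}\|b\|_1\Big\}.$$

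**Step 4 (debiasing coordinate $j$).** Compute
$$w\in\arg\min_b\Big\{\tfrac12b^\top\widehat\Sigma b-b_j+\frac{C_2\epsilon}{\sqrt s}\|b\|_1\Big\}.$$
With tildes denoting sample moments on fold 3, set
$$\widehat b_j=\widehat\beta_j+w^\top\big(\widetilde\Delta-\widehat t\,\widetilde\delta-\widetilde\Sigma_{1-\widehat d}\,\widehat\beta\big).$$

Any quantity left undefined, for instance because an arm is empty or a minimizer does not exist, is set to zero. This does not happen on the events used below.

## 4 Theoretical Properties

### 4.1 Convergence Rate of the CCL Estimator

**Theorem 4.1.** Suppose $\epsilon\le c$. For every $P\in\mathcal P$, with probability at least $1-\alpha$,
$$N(\widehat\beta-\beta)\le CR,\qquad R\le C\big(\epsilon+\min\{\eta^{1/3},\ \zeta,\ \eta/\zeta^3\}\big).$$
If $P\in\mathcal P_{\rm reg}$, then also $R\le C(\epsilon+\eta^{1/2})$.

For fixed $\alpha$, we have $\eta^{1/2}\asymp n^{-1/4}$ and $\eta^{1/3}\asymp n^{-1/6}$. The theorem holds for every $p$ with $\epsilon\le c$. The oracle rate $\sqrt{s\log p/n}$ is attained both when confounding is diffuse ($\zeta\lesssim\epsilon$) and when some confounder is strong ($\zeta\gtrsim1$).

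### 4.2 Minimax Lower Bounds

Let $\mathcal P(g)$ be the set of members of $\mathcal P$ with $\Sigma=I$ and link $g$. Estimators in the next theorem may know both.

**Theorem 4.2.** There are absolute constants $c_0,C_0>0$ such that the following statements hold whenever $M,n\ge C_0$, $p\ge C_0n^2$ and $s\log p\le c_0n$.

1. If $g$ is the logit or the probit, then
$$\inf_{\widehat\beta}\sup_{P\in\mathcal P(g)}P\Big(\|\widehat\beta-\beta\|_2\ge c_0\big(\sqrt{s\log p/n}+n^{-1/4}\big)\Big)\ge\tfrac13 .$$
2. There is a fixed, smooth, strictly increasing link with values in $[1/20,19/20]$ for which the same bound holds with $n^{-1/6}$ in place of $n^{-1/4}$.
3. For each of these three links, $\inf_{\widehat\tau}\sup_{P\in\mathcal P(g)}P(|\widehat\tau-\tau|\ge c_0)\ge\frac13$, even if $\beta=0$ is known.
4. Let $g$ be the logit or the probit, and let $0<z\le c_0n^{-1/4}$. Any interval for $\beta_1$ with coverage at least $0.9$ on $\mathcal P(g)$ has length at least $c_0z$ with probability at least $1/2$, under some $P\in\mathcal P(g)$ with $|\delta_1|\le C_0z$.

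Theorems 4.1 and 4.2 determine the minimax rates on $\mathcal P_{\rm reg}$ and $\mathcal P$ for $p\ge C_0n^2$. The oracle rate is attainable exactly when $s\log p\gtrsim n^{1/2}$ and $s\log p\gtrsim n^{2/3}$, respectively. The lower bounds use the freedom of the noise law in Assumption 2.2.

Part 3 also shows that neither nuisance function is uniformly $L_2$-consistently estimable on $\mathcal P$. A consistent estimator of the outcome regressions would yield one of $\tau$ by averaging. For the link in part 2, a consistent propensity score would do so by inverse weighting.

### 4.3 Confidence Intervals and Asymptotic Normality

Let $\Theta_j=\Sigma^{-1}e_j$ and $\xi=\Sigma^{-1}\delta$. The vector $\xi$ is proportional to $\gamma$ and satisfies $\|\xi\|_2\le C$. Define the half-length
$$L_j=C_3\Big\{\eta+\epsilon R+|w^\top\widetilde\delta|\,\frac{R}{\max(R,\|\widehat\delta\|_{(s)})}\Big\}.$$

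For a standard error, put $Z_i=w^\top X_i$ and $\check Y_i=Y_i-(D_i-\widehat d)X_i^\top\widehat\beta$ on fold 3. Let $\bar Z_d$ and $\bar Y_d$ be their means in arm $d$, and put
$$\psi_i=(Z_i-\bar Z_{D_i})(\check Y_i-\bar Y_{D_i})-\widehat tZ_i .$$
Let $\widehat{\rm se}_j^{\,2}=\sum_d\widehat v_d/n_d$, where $\widehat v_d$ is the sample variance of $\psi_i$ among the $n_d$ units of arm $d$.

**Theorem 4.3.** Let $P\in\mathcal P$ and $\epsilon\le c$. Suppose that $\Theta_j$ has at most $s$ nonzero entries.

1. With probability at least $1-\alpha$, the bounds of Theorem 4.1 hold and
$$|\widehat b_j-\beta_j|\le L_j\le C\big(\eta+\epsilon R+\min\{|\xi_j|,R\}\big).$$
2. Consider a sequence of such models with $\mathrm{Var}(\varepsilon(d)\mid X)\ge1/M$ and $\sqrt n\,\xi_j\to0$. Suppose either that $P\in\mathcal P_{\rm reg}$ and $s\log p=o(n^{1/2})$, or that $s\log p=o(n^{1/3})$. If the tuning level $\alpha$ tends to zero slowly enough, then
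$$(\widehat b_j-\beta_j)/\widehat{\rm se}_j\xrightarrow{d}N(0,1),\qquad \widehat{\rm se}_j\asymp_P n^{-1/2}.$$

On $\mathcal P_{\rm reg}$ with $s\log p\le\sqrt n$ and fixed $\alpha$, the length is of order at most
$$n^{-1/2}+\min\{|\xi_j|,n^{-1/4}\}.$$
By Theorem 4.2(4), the second term cannot be removed for $p\ge C_0n^2$. At most $Cn$ of the $p$ coordinates have $|\xi_j|>n^{-1/2}$.

### 4.4 On the Link and Design Conditions

Let $\mathcal G$ be the set of continuous, strictly increasing $g:\mathbb R\to(0,1)$ such that $g(-x)=1-g(x)$ and $\Phi^{-1}\circ g$ is concave on $[0,\infty)$. These links have tails at least as heavy as the probit in the ordering of van Zwet (1964).

**Proposition 4.4.** If $g\in\mathcal G$, then $|\omega|\le|2q-1-3\omega|$ for all $\gamma_0,\gamma$ and $\Sigma$. The set $\mathcal G$ contains the logit and the probit. If $g\in\mathcal G$ and $0<\varphi<1/2$, it also contains $\varphi+(1-2\varphi)g$.

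The next result shows what can happen outside the model. In both parts the coordinates of $X$ are independent, unconfoundedness and Assumption 2.2 hold with $s=1$, and $M,n,p$ are as in Theorem 4.2.

**Proposition 4.5.**

1. Suppose that $X_1$ is a uniform sign, the other coordinates are standard normal, and the link is the logit. Every estimator of $\beta_1$ has error at least $c_0$ with probability at least $1/3$ under some such model.
2. Suppose that $X\sim N(0,I)$ and the propensity score is a function of two linear indices with values in $[1/4,3/4]$. The same conclusion holds with error $c_0/\sqrt{\log n}$.

## 5 Related Work

Doubly robust methods for the CATE, such as those of Semenova and Chernozhukov (2021), Fan et al. (2022), Kennedy (2023) and Kato (2024), rest on accurate nuisance estimates. Athey et al. (2018) and Wang and Shah (2024) allow one nuisance model to be dense when the other is sparse. Gu et al. (2026) weaken what is required of the propensity score but retain an outcome learner. With both models dense, Celentano and Wainwright (2023) and Chen et al. (2024) estimate average effects under proportional asymptotics, using a known or estimable covariance when $p>n$.

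Several works study sparse differences of dense regressions. Kato and Imaizumi (2023) use an interpolating estimator and a condition linking the Gram matrices of the two arms. Gao and Wang (2022) project out the common part, which needs $p$ below the total sample size. Cho et al. (2024) apply an $\ell_1$ penalty to differences of covariances when the design covariance is common to both samples. Step 3 with $\widehat t=0$ is essentially their estimator. Confounding changes the covariance between arms, and Step 2 accounts for that change.

For $p\gg n^2$, dense confounders behave like unobserved ones, in line with the detection limits of Ingster et al. (2010). This connects our problem to selection models without exclusion restrictions (Heckman, 1979; Lee and Chesher, 1986; Rotnitzky et al., 2000). The closest result of that kind is by Song (2026), who obtains the slope rate $n^{-1/3}$ in the fixed-dimensional probit selection model with Gaussian noise. The trade-off there between slope bias and the curvature of the selection term also lies behind our exponents. Here the link, the noise law and the relevant covariates are unknown, and the estimator runs in polynomial time. Bun and Harrison (2019) show that interaction coefficients can remain estimable under endogeneity, given higher-moment conditions.

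The Gaussian single-index decomposition goes back to Brillinger (1982). Step 4 follows Zhang and Zhang (2014) and van de Geer et al. (2014). Lemma B.2 is a standard Lasso argument.

## 6 Conclusion

With Gaussian covariates, linear outcomes and a single-index propensity score satisfying Assumption 2.3, sparsity of the difference suffices to learn the CATE slopes. For $p\gtrsim n^2$, dense confounding adds $n^{-1/4}$ or $n^{-1/6}$ to the oracle rate, depending on the link, while it makes the average effect inestimable. Our upper bounds also hold for smaller $p$, where we do not claim optimality. The procedure takes $s$ and $M$ as inputs, and we have not optimized its constants.

## Appendix A. Proofs of Lemmas 3.1 and 3.2

Given $D=d$, the law of $(X,Y(d))$ has density at most $M$ with respect to its unconditional law. Hence $Y-\mu_d$ and all unit linear forms in $X$ have conditional $\psi_2$ norm at most $C$. The linear forms also have conditional densities bounded by $C$. It follows that $\Sigma_d\succeq cI$ and $\|\delta\|_2\le C$, and that all the cumulants in Section 3.2 are bounded by $C$.

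**Proof of Lemma 3.1.** Put $a=\mathrm{Cov}(X,T)$. The Gaussian vector $X-aT$ is independent of $(T,D)$. With $v_d=\mathrm{Var}(T\mid D=d)$, this gives
$$\delta=b_1a,\qquad \Sigma_d=\Sigma+(v_d-1)aa^\top .$$
We have $qv_1+(1-q)v_0+\nu b_1^2=1$ and $v_1-v_0=\omega b_1^2$. Solving these equations gives $\Sigma_d=\Sigma+c_d\delta\delta^\top$ with
$$c_1=(1-q)\omega-\nu,\qquad c_0=-q\omega-\nu .$$
In particular, $\Sigma_1-\Sigma_0=\omega\delta\delta^\top$. Unconfoundedness gives $\mathbb E[\varepsilon(d)\mid X,D]=0$, so $\Delta=\Sigma_1\theta_1-\Sigma_0\theta_0$. Equation (3) follows. ∎

**Proof of Lemma 3.2.** The formulas for $V$ and $t_d$ follow from $\Sigma_1-\Sigma_0=\omega\delta\delta^\top$. Let $f_{k,d}$ be the $k$-th cumulant of $T$ given $D=d$. An independent Gaussian summand contributes nothing to cumulants of order $k\ge3$. The noise contributes nothing to $K_{k,d}$, because it is conditionally orthogonal to every polynomial in $X$. Therefore
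$$\kappa_{k,d}=f_{k,d}(u^\top a)^k,\qquad K_{k,d}=f_{k,d}(u^\top a)^{k-1}a^\top\theta_d .$$
Since $\rho_d=a^\top\theta_d/u^\top a$, part 1 follows.

The first three conditional cumulants of $U$ are affine in $D$, with slopes $m,V,H$. The second, third and fourth cumulants of $D$ are $\nu$, $\nu(1-2q)$ and $\nu(1-6\nu)$. By the law of total cumulance (Brillinger, 1969), the unconditional $k$-th cumulant of $U$ equals $q\kappa_{k,1}+(1-q)\kappa_{k,0}-J_k$ for $k=3,4$. It vanishes because $U$ is Gaussian. This proves part 2.

For part 3, put $x=2q-1$ and $A=x-3\omega$. Substituting $V=\omega m^2$ and $1-6\nu=(3x^2-1)/2$ gives
$$J_3=\nu m^3A,\qquad J_4=\nu\Big\{m^4\Big(\frac12+\frac{x^2}6-\frac{4xA}3-\frac{A^2}3\Big)-4mH\Big\}. \tag{4}$$
Suppose $\max_d|\kappa_{3,d}|<\nu m^3/10$. Part 2 gives $|A|\le1/10$, and $\nu\le1/4$ gives $|H|\le m^3/20$. Hence
$$J_4\ge\nu m^4\Big(\frac12-\frac4{30}-\frac1{300}-\frac15\Big)\ge\frac{\nu m^4}7. \qquad ∎$$

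## Appendix B. Proof of Theorem 4.1

### B.1 Concentration

Fix $j$. There is an event $\mathcal E$, determined by folds 1 and 2 and of probability at least $1-\alpha/2$, on which the following hold.

- **(E1)** The $\|\cdot\|_{(s)}$ norms of $\widehat\delta-\delta$, $\widehat\Delta-\Delta$, $(\widehat\Sigma_d-\Sigma_d)\beta$ and $(\widehat\Sigma-\Sigma)\Theta_j$ are at most $C\epsilon$.
- **(E2)** For $S\in\{\widehat\Sigma_0,\widehat\Sigma_1,\widehat\Sigma\}$ and all $h$, we have $h^\top Sh\ge c\|h\|_2^2-C\epsilon^2\|h\|_1^2/s$.
- **(E3)** Each of $\widehat q,\widehat m,\widehat V,\widehat\kappa_{k,d},\widehat K_{k,d}$ is within $C\eta$ of its population value at $u$.

By Chebyshev's inequality, the arm proportions in each fold are within $C\eta$ of $q$ and $1-q$, so each arm has at least $cn$ units. Given the treatments, the observations within an arm are i.i.d. and sub-Gaussian.

For (E1), Bernstein's inequality and a union bound control each sup norm by $C\sqrt{\log(p/\alpha)/n}\le C\epsilon/\sqrt s$.

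For (E2), we use the restricted eigenvalue bound of Loh and Wainwright (2012, Lemma 1). For $n\ge C\log p$ centered i.i.d. sub-Gaussian vectors with covariance at least $cI$, with probability at least $1-Ce^{-cn}$, the second-moment matrix $S$ satisfies
$$h^\top Sh\ge c\|h\|_2^2-C\frac{\log p}n\|h\|_1^2\quad\text{for all }h.$$
Centering at the sample mean subtracts at most $C\epsilon^2\|h\|_1^2/s$ more, by the sup-norm bound for the mean.

For (E3), condition on fold 1. The cumulant estimates are translation invariant polynomials in finitely many sample moments of $(U,Y-\mu_d)$, each of variance at most $C/n$. Chebyshev's inequality applies. Taking the constants large makes the total failure probability at most $\alpha/2$.

### B.2 The Scalar Step

**Lemma B.1.** On $\mathcal E$, we have $|\widehat t|\le C$ and $\zeta|\widehat t-t_{\widehat d}|\le CR$. Moreover, $R$ satisfies the bounds in Theorem 4.1.

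*Proof.* We have $|t_d|\le C$. By the choice of $u$ and (E1),
$$\zeta-C\epsilon\le m\le\zeta .$$

**Case 1: $\widehat m\le C_1(\epsilon+\sqrt\eta)$.** Here $\widehat t=0$ and $\zeta\le|\widehat m|+C\epsilon\le CR$. Also $R\le C(\epsilon+\zeta)$ and $R\le C(\epsilon+\sqrt\eta)$. Finally, either $\zeta\le C\epsilon$, or $\zeta\le C\sqrt\eta$ and hence $\zeta\le C\eta/\zeta^3$. All claims follow.

**Case 2: $\widehat m>C_1(\epsilon+\sqrt\eta)$.** For large $C_1$,
$$m/2\le\widehat m\le2m,\qquad m\le\zeta\le2m,\qquad \sqrt\eta\le m\le C,\qquad |V|+|\widehat V|\le Cm^2 .$$
Furthermore $|\rho_d|\le C/m$. Sparsity of $\beta$ gives
$$|\rho_1-\rho_0|=|\delta^\top\beta|/m\le 2M\zeta/m\le4M. \tag{5}$$
The definitions of $J_3$ and $J_4$, together with (E3), give
$$|\widehat J_3-J_3|\le C\eta m,\qquad |\widehat J_4-J_4|\le C\eta(m+|\widehat H|). \tag{6}$$

*Validity of the tolerances.* Each of the seven equations satisfies $|\widehat y-\widehat c\rho_d|\le C\sigma$. For the trivial equation, this is $|\rho_0|\le C/m$. For a direct equation, the error is at most $C\eta(1+|\rho_d|)\le C\eta/m$. For a pooled equation, Lemma 3.2(2) and (5) bound the error by
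$$C\big(\eta+|\widehat\kappa_{k,1}|+|\widehat J_k-J_k|/m\big),$$
and (6) applies.

Since $|\widehat V/\widehat m-V/m|\le C\eta/m$, the selected equation gives
$$m|\widehat t-t_{\widehat d}|\le C|\widehat V|\sigma/|\widehat c|+C\eta/m\le C\widehat B .$$
Call $|\widehat V|\sigma/|\widehat c|$ the *cost* of an equation. Then $\widehat B$ is the smallest cost plus $\eta/\widehat m$, and $\eta/\widehat m\le C\sqrt\eta$. The trivial equation gives $\widehat B\le Cm$. This proves $|\widehat t|\le C$, $\zeta|\widehat t-t_{\widehat d}|\le CR$ and $R\le C(\epsilon+\zeta)$. A direct equation costs at most
$$C\eta m/|\widehat\kappa_{k,d}|. \tag{7}$$
Below, $C'$ denotes a sufficiently large constant.

*The bound $\eta^{1/2}$ on $\mathcal P_{\rm reg}$.* If $|V|\le C'\eta$, the trivial equation costs at most $C\eta/m\le C\sqrt\eta$.

Otherwise, (1) and (4) give $|J_3|\ge cm|V|$, and then (6) gives $|\widehat J_3|\ge cm|\widehat V|$. The pooled 3 equation costs at most $C(\eta+|\widehat\kappa_{3,1}|)/m$. Combining this with (7), the smallest cost is at most
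$$C\frac\eta m+C\min\Big\{\frac{|\widehat\kappa_{3,1}|}m,\ \frac{\eta m}{|\widehat\kappa_{3,1}|}\Big\}\le C\sqrt\eta .$$

*The bound $\eta^{1/3}$ on $\mathcal P$.* If $m^3\le C'\eta$, use $\widehat B\le Cm$. Otherwise, apply Lemma 3.2(3).

In its first alternative, $|\widehat\kappa_{3,d}|\ge cm^3$ for some $d$. By (7), the cost is at most $C\eta/m^2\le C\eta^{1/3}$.

In its second alternative, $|\widehat H|\le Cm^3$, and (6) gives $\widehat J_4\ge cm^4$. The pooled 4 equation costs at most $C(\eta+|\widehat\kappa_{4,1}|)/m^2$. Combining this with (7), the smallest cost is at most
$$C\frac\eta{m^2}+C\min\Big\{\frac{|\widehat\kappa_{4,1}|}{m^2},\ \frac{\eta m}{|\widehat\kappa_{4,1}|}\Big\}\le C\Big(\frac\eta{m^2}+\sqrt{\frac\eta m}\Big)\le C\eta^{1/3}.$$

*The bound $\eta/\zeta^3$.* If $m^4\le C'\eta$, then $\widehat B\le Cm\le C\eta/m^3$. Otherwise, Lemma 3.2(2)–(3) and $m\le C$ show that some $|\kappa_{k,d}|\ge cm^4$. The same then holds for $|\widehat\kappa_{k,d}|$, and (7) gives $\widehat B\le C\eta/m^3$. ∎

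### B.3 The Lasso Step

**Lemma B.2.** Let $S\succeq0$ satisfy (E2), with $\epsilon\le c$. Let $b^*$ be $s$-sparse, and suppose $\|y-Sb^*\|_{(s)}\le\lambda\sqrt s/2$. Then
$$F(b)=\tfrac12b^\top Sb-b^\top y+\lambda\|b\|_1$$
has a minimizer, and every minimizer $\widehat b$ satisfies $N(\widehat b-b^*)\le C\lambda\sqrt s$.

*Proof.* Suppose $F(b^*+h)\le F(b^*)$. We have $\|b^*+h\|_1-\|b^*\|_1\ge\|h\|_1-2\sqrt s\|h\|_2$. Together with (2), this gives
$$h^\top Sh+\lambda\|h\|_1\le5\lambda\sqrt s\|h\|_2 .$$
Thus $\|h\|_1\le5\sqrt s\|h\|_2$, and (E2) yields $h^\top Sh\ge c\|h\|_2^2$. Hence $N(h)\le C\lambda\sqrt s$. The sublevel set is compact, so a minimizer exists. ∎

Write $d=\widehat d$. By (3),
$$\widehat\Delta-\widehat t\,\widehat\delta-\widehat\Sigma_{1-d}\beta=(\widehat\Delta-\Delta)-\widehat t(\widehat\delta-\delta)-(\widehat\Sigma_{1-d}-\Sigma_{1-d})\beta+(t_d-\widehat t)\delta .$$
On $\mathcal E$, its $\|\cdot\|_{(s)}$ norm is at most $CR$ by (E1) and Lemma B.1. Lemma B.2 with $\lambda=C_2R/\sqrt s$ proves Theorem 4.1. ∎

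## Appendix C. Proof of Theorem 4.3

Work on $\mathcal E$, and put $h=\widehat\beta-\beta$ and $d=\widehat d$. Since $e_j-\widehat\Sigma\Theta_j=(\Sigma-\widehat\Sigma)\Theta_j$, Lemma B.2 gives $N(w-\Theta_j)\le C\epsilon$. In particular, $\|w\|_2$, $\|\widehat\beta\|_2$ and $|\widehat t|$ are bounded by $C$.

Let $b_j^*$ be $\widehat b_j$ with the fold 3 moments replaced by population moments. Lemma 3.1 gives
$$b_j^*-\beta_j=(\Theta_j-w)^\top\Sigma h+\Lambda\,w^\top\delta,\qquad \Lambda=t_d-\widehat t-c_{1-d}\,\delta^\top h .$$
The first term is at most $C\epsilon R$ in absolute value. By (2), $|\delta^\top h|\le C\zeta R$. With Lemma B.1, this gives $|\Lambda|\le C$ and $\zeta|\Lambda|\le CR$. Therefore
$$|b_j^*-\beta_j|\le C\epsilon R+C|w^\top\delta|\frac R{\max(R,\zeta)}. \tag{8}$$
We also have three further bounds:

- $|w^\top\delta-\xi_j|\le C\zeta\epsilon$, by (2).
- $|\xi_j|\le M\zeta$, by sparsity of $\Theta_j$.
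- $\max(R,\|\widehat\delta\|_{(s)})\asymp\max(R,\zeta)$, by (E1) and $R\ge\epsilon$.

**Part 1.** Condition on folds 1 and 2. The statistic $\widehat b_j-\widehat\beta_j$ is the treated-minus-control difference of the means of $\psi_i$. It depends on fold 3 only through within-arm first and second moments of the two sub-Gaussian scalars $Z$ and $\check Y$. By Chebyshev's inequality, with conditional probability at least $1-\alpha/2$,
$$|\widehat b_j-b_j^*|+|w^\top(\widetilde\delta-\delta)|\le C\eta .$$
Together with (8), this gives coverage for large $C_3$. The three bounds above give the length.

**Part 2.** If $\alpha\to0$ slowly enough, then $\mathbb P(\mathcal E)\to1$. Under either sparsity condition, Theorem 4.1 gives $\sqrt n\,\epsilon R\to0$ on $\mathcal E$. By (8), $\sqrt n(b_j^*-\beta_j)\to0$ in probability.

Let $\psi_i^*$ be $\psi_i$ with population arm means in place of sample means. Condition on folds 1 and 2 and on the treatments in fold 3. Up to $O_P(1/n)$, the quantity $\widehat b_j-b_j^*$ is a difference of two independent centered averages of the $\psi_i^*$. These variables have bounded fourth central moments. Conditioning on $X$ shows that their variance in arm $d'$ is at least $w^\top\Sigma_{d'}w/M\ge c$. Lyapunov's theorem and consistency of the sample variances finish the proof. ∎

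## Appendix D. Proofs of Theorem 4.2 and Proposition 4.5

### D.1 Two Models

Fix a link $g$ and $r>0$. Let $W^\circ\sim N(0,1)$ and define
$$G(a)=\mathbb E\,g(a+rW^\circ),\qquad \ell_1=\log G,\qquad \ell_0=\log(1-G),\qquad \ell=\ell_1-\ell_0 .$$
Let $Q_{d,a}$ be the law of $W^\circ$ given treatment $d$, when treatment has probability $g(a+rW^\circ)$. Gaussian tilting shows that its cumulant generating function is
$$\lambda\mapsto\lambda^2/2+\ell_d(a+r\lambda)-\ell_d(a). \tag{9}$$
Its mean is thus $h_d(a)=r\ell_d'(a)$.

For the links we use, the centered laws $Q_{d,a}$ are sub-Gaussian uniformly in $a$. For the logit and the probit, $G$ and $1-G$ are convolutions of log-concave functions and hence log-concave, so this follows from (9). For a link bounded away from 0 and 1, the density of $Q_{d,a}$ is at most a constant times $\phi$. By (9), $h_d''$ and $h_d'''$ are fixed multiples of the third and fourth cumulants, so they are bounded on $\mathbb R$.

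Take $\Sigma=I$ and write $X=(X_1,X')$. Draw $v\sim N(0,I_{p-1}/(p-1))$ once for the whole sample, and put $W=v^\top X'$. For $a_0\in\mathbb R$ and $0\le z\le1$, both models have propensity score $g(a_0+zX_1+rW)$. Their outcomes are
$$\text{A:}\quad Y(d)=W+N_d,$$
$$\text{B:}\quad Y(d)=h_d(a_0)+zh_d'(a_0)X_1+\{W_d-h_d(a_0+zX_1)+N_d\}.$$
Here, given $X$, the variables $D$, $N_d\sim N(0,1)$ and $W_d\sim Q_{d,a_0+zX_1}$ for $d\in\{1,0\}$ are all independent. Model A has $\beta=0$ and $\tau=0$. Model B has
$$\beta=zr\ell''(a_0)e_1,\qquad \tau=r\ell'(a_0).$$

If $1/2\le\|v\|_2\le3/2$, both models belong to $\mathcal P(g)$ for large $M$. Indeed, $q$, $1-q$ and $b_1$ are positive continuous functions of $(z,\|v\|_2)$ on a compact set, and the expression in braces is centered and uniformly sub-Gaussian. The excluded values of $v$ have probability at most $1/100$. Also $|\delta_1|\le Cz$.

### D.2 Distance Between the Mixtures

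In either model, $(D,Y)$ is generated from $(X_1,W)$ by a Markov kernel that does not otherwise involve $v$. Given all covariates, the $n$ values of $W$ have law $N(0,\Gamma)$, where $\Gamma_{ik}=X_i'^\top X_k'/(p-1)$.

Devroye et al. (2018, Theorem 1.1) show that $\mathrm{TV}(N(0,\Gamma),N(0,I_n))\le\frac32\|\Gamma-I_n\|_F$. Moreover $\mathbb E\|\Gamma-I_n\|_F^2=n(n+1)/(p-1)$. So for $p\ge C_0n^2$, each mixture is within total variation $1/40$ of an *idealized* model in which the $W$'s are standard normal and independent of each other and of the covariates.

The two idealized models have the same law of $(X,D)$. Given $X$ and $D=d$, the outcome under A has law $Q_{d,a_0+zX_1}*N(0,1)$. Under B it has the same law, translated by minus
$$E_d(X_1)=h_d(a_0+zX_1)-h_d(a_0)-zX_1h_d'(a_0).$$
By joint convexity of the Kullback–Leibler divergence, the conditional divergence is at most $E_d(X_1)^2/2$.

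Taylor's theorem bounds the divergence between the two idealized samples by $Cnz^4$. If $h_1''(a_0)=h_0''(a_0)=0$, the bound improves to $Cnz^6$. By Pinsker's inequality, the original mixtures are therefore within total variation $1/10$ when $z\le cn^{-1/4}$, and when $z\le cn^{-1/6}$ in the second case.

Any estimator then misses the target by at least half the gap between the two models with probability at least $0.45-0.01>1/3$, under some member of $\mathcal P(g)$.

### D.3 Proof of Theorem 4.2

**The oracle term.** Take $\gamma=0$, $\gamma_0=0$, $\theta_0=0$ and standard normal noise. The treated units form a sparse Gaussian regression, and the controls carry no information on $\beta$. The Fano bound of Raskutti et al. (2011) gives error at least $c\sqrt{s\log(p/s)/n}$ with probability at least $1/2$. Since $s\le\sqrt p$, we have $\log(p/s)\ge\frac12\log p$. It remains to prove the other terms, since a maximum is at least half a sum.

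**Part 1.** Take $r=1$. Then $G$ is the distribution function of a law whose characteristic function is $O(e^{-t^2/2})$. It is therefore not a logistic distribution function, and $\ell$ is not affine. Choose $a_0$ with $\ell''(a_0)\ne0$, and take $z=cn^{-1/4}$.

**Part 2.** Let $\ell^*(a)=\log2+a+a^2/18$ and $G^*=e^{\ell^*}/(1+e^{\ell^*})$, so that $G^*(0)=2/3$. The third derivatives of $\log G^*$ and $\log(1-G^*)$ at zero both equal
$$-\tfrac29\big\{(1-2\cdot\tfrac23)+3\cdot\tfrac19\big\}=0 .$$

Choose a smooth $g_0$ with values in $[1/10,9/10]$, positive first derivative and bounded derivatives, such that $g_0=G^*$ near zero. For $k=0,\dots,3$, choose smooth compactly supported $\chi_k$ equal to $x^k/k!$ near zero. Put $g=g_0+\sum_k\lambda_k\chi_k$.

The equations $G^{(k)}(0)=G^{*(k)}(0)$ for $k\le3$ are linear in $(\lambda_k)$. As $r\to0$, their matrix tends to the identity and their right side tends to zero. For a small fixed $r$, the solution therefore gives a strictly increasing $g$ with values in $[1/20,19/20]$. At $a_0=0$ we have $h_1''=h_0''=0$ and $\ell''=1/9$. Take $z=cn^{-1/6}$.

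**Part 3.** Take $z=0$. Both models have $\beta=0$, while their values of $\tau$ differ by $r\ell'(a_0)>0$.

**Part 4.** Use $a_0$ from part 1. Under mixture A, the interval contains $0$ with probability at least $0.89$. It contains $z\ell''(a_0)$ with probability at least $0.89-0.1$. It therefore contains both with probability at least $0.68$. Removing the excluded values of $v$ leaves more than $1/2$. ∎

### D.4 Proof of Proposition 4.5

For part 1, fix $a_0$ and $z\in(0,1]$ with $\ell'(a_0+z)\ne\ell'(a_0-z)$. In model B, replace the Taylor polynomial by the affine function that equals $h_d(a_0+zx)$ at $x=\pm1$. The idealized models now coincide, and their slopes differ by a constant.

For part 2, put $B=2\sqrt{\log n}$, and let $f(x)$ be $x/B$ clipped to $[-1,1]$. Use the propensity score $\frac12+\frac14f(X_1)\,\mathrm{sign}(W)$. In the idealized model,
$$\mathbb E[W\mid X_1,D=d]=(d-\tfrac12)f(X_1)\sqrt{2/\pi}.$$
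Define model B with regression function $(d-\frac12)(X_1/B)\sqrt{2/\pi}$. As before, its noise is $N_d$ plus a centered draw from the idealized law of $W$ given $X_1$ and $D=d$. The idealized models agree unless some $|X_{i1}|>B$, which has probability at most $2/n$. Their slopes differ by $\sqrt{2/\pi}/B$. Section D.2 finishes both proofs. ∎

## Appendix E. Proof of Proposition 4.4

Assume $\gamma\neq0$, since otherwise $\omega=0$. Use the notation of Section D.1 with $r^2=\gamma^\top\Sigma\gamma$. By (9),
$$q=G(\gamma_0),\qquad \omega=\ell''(\gamma_0)/\ell'(\gamma_0)^2 .$$
For the logit and the probit, this expression is continuous in $(\gamma_0,r)\in\mathbb R\times[0,\infty)$. It is therefore bounded on compact sets, as claimed in Section 2.3.

### E.1 A Normal Inequality

For $y\ge0$ and $x=2\Phi(y)-1$, we claim that
$$3x\phi(y)\le y(1-x^2)\le4x\phi(y). \tag{10}$$
Let $F_k(y)=y(1-x^2)-kx\phi(y)$, which vanishes at zero and at infinity. Write $x=2y\phi(y)S(y)$, where $S(y)=\sum_{i\ge0}y^{2i}/(2i+1)!!$. Differentiating twice gives
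$$F_3''(y)=2y\phi(y)^2\sum_{i\ge1}\frac{2i-4}{(2i+1)!!}\,y^{2i},\qquad F_4''(y)=8y\phi(y)^2\{2-S(y)\}.$$
Thus $F_3$ is first concave and then convex. It is nonnegative on the convex part because it tends to zero. It is then nonnegative on the concave part because of its endpoint values. Similarly, $F_4$ is first convex and then concave, and is nonpositive. This proves (10).

### E.2 Gaussian Smoothing Preserves the Class

Let $g\in\mathcal G$, and put $y_0=\Phi^{-1}\circ g$ and $y=\Phi^{-1}\circ G$. The function $y$ is odd and smooth. We show that $y''\le0$ on $(0,\infty)$.

We have $rG'(a)=\mathbb E[W^\circ g(a+rW^\circ)]>0$. Among $[0,1]$-valued functions with mean $G(a)$, this expectation is maximized only by the indicator of a half-line, where it equals $\phi(y(a))$. Hence $0<y'<1/r$.

Let $L$ be affine with slope $b\in(0,1/r)$, and put $L_0=L/\sqrt{1-b^2r^2}$. Then $G-\Phi\circ L$ is the Gaussian convolution of $g-\Phi\circ L_0$.

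The function $y_0-L_0$ is convex on $(-\infty,0]$ and concave on $[0,\infty)$. It cannot take the signs $(-,+,-,+)$ at four increasing points $x_1,\dots,x_4$. Convexity excludes $x_3\le0$, and concavity excludes $x_2\ge0$. If $x_2<0<x_3$, convexity forces a positive value at zero and concavity forces a negative one.

Gaussian convolution of a bounded function does not increase the number of sign changes, and it preserves the order of the signs when that number is unchanged (Karlin, 1968, Chapter 5). So $y-L$ cannot have the pattern $(-,+,-,+)$ either.

Suppose that $y''(a)>0$ for some $a>0$, and let $e>0$ be small.

- If $y(a)\ge ay'(a)$, let $L$ be the tangent at $a$, raised by a sufficiently small amount. The forbidden pattern appears at $0,\ a-e,\ a,\ a+e$.
- If $y(a)<ay'(a)$, let $L(x)=xy(a)/a$. The forbidden pattern appears at $-a-e,\ -a+e,\ a-e,\ a+e$.

Both lines have slope in $(0,1/r)$, so we have a contradiction.

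### E.3 Completion of the Proof

Let $\gamma_0\ge0$, so that $q\ge1/2$. Differentiate $\ell=\log\{\Phi(y)/(1-\Phi(y))\}$ at $\gamma_0$. Section E.2 and the left side of (10) give
$$\omega=\frac{\nu\,y''}{\phi(y)\,y'^2}+(2q-1)-\frac{\nu\,y}{\phi(y)}\le\frac{2q-1}4 .$$
If $\omega\ge0$, then $2q-1-3\omega\ge\omega$. If $\omega<0$, then $2q-1-3\omega\ge3|\omega|$. Replacing $\gamma_0$ by $-\gamma_0$ changes the signs of both $\omega$ and $2q-1$, which covers $\gamma_0<0$.

The probit clearly belongs to $\mathcal G$. For the logit, on $[0,\infty)$,
$$\frac{y_0''}{y_0'}=\frac{y_0\,g(1-g)}{\phi(y_0)}-(2g-1)\le0$$
by the right side of (10).

Finally, let $f(x)=\Phi^{-1}\{\varphi+(1-2\varphi)\Phi(x)\}$. For $x\ge0$ we have $0\le f(x)\le x$ and $0<f'(x)\le1$. Hence $f''/f'=ff'-x\le0$, so $f$ is increasing and concave there. The composition $f\circ y_0$ is then concave on $[0,\infty)$, which shows that $\varphi+(1-2\varphi)g\in\mathcal G$. ∎
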